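\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\boldsymbol{\Theta}}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Empirical Bayes estimation via generalized Laguerre series:\\ two counterexamples and a short proof of the correct rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Benhaddou and Connell~(2021), which asserts a pointwise convergence rate for an empirical Bayes estimator built from generalized Laguerre functions. That theorem cannot be proved as stated, because it is false. The estimator misses the asserted rate for exponential observations with an exponential prior, and there are models satisfying all the hypotheses in which every estimator misses it. We then prove the best rate that the hypotheses allow. If the marginal density and the numerator of the Bayes rule have $r$ continuous derivatives near the point of interest, and the squared norms of the estimating functions grow at most like $k^{\beta}$, then a simpler Laguerre estimator has risk $O(N^{-2r/(2r+2\beta+3)})$, and this exponent cannot be improved in general. The proof rests on one inequality for Laguerre coefficients and uses only second moments. For the six mixing distributions treated by those authors, the asserted rates are recovered with a different estimator.

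\medskip
\noindent{\bf AMS (2000) Subject Classification: 62C12, 62G05, 62G20}
\end{abstract}

\section{Introduction}

An empirical Bayes (EB) procedure uses past repetitions of an experiment to imitate the Bayes rule of a prior that is not known. Let $(X_i,\theta_i)$, $i=1,\dots,N$, be independent pairs, where $\theta_i$ has an unknown density $g$ on a given subinterval of $(0,\infty)$ and, conditionally on $\theta_i=\theta$, the observation $X_i>0$ has a known mixing density $q(x\mid\theta)$. Only the $X_i$ are seen. For a new observation $y>0$, the Bayes rule under squared loss is
\begin{equation}\label{bayes}
t(y)=\frac{\Psi(y)}{p(y)},\qquad p(y)=\int q(y\mid\theta)g(\theta)\,d\theta,\qquad \Psi(y)=\int\theta\, q(y\mid\theta)g(\theta)\,d\theta .
\end{equation}

Two nonparametric traditions are relevant here. The first treats $\Psi(y)$ and $p(y)$ as separate targets; see Singh~(1979), Nogami~(1988), Tiwari and Zalkikar~(1990) and, for general mixing distributions, Pensky~(1997). The second fits $t$ by least squares, with linear functions in Robbins~(1983) and with wavelets in Benhaddou and Pensky~(2013), who also give minimax lower bounds.

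Benhaddou and Connell~(2021), abbreviated BC below, carried the least squares method over to the generalized Laguerre basis. Their Theorem~1 asserts that the mean squared error at $y$ is
\begin{equation}\label{claim}
O\Big(N^{-\frac{2r^*}{(\beta\vee1)+2r^*+1}}\Big),\qquad r^*=r\wedge s .
\end{equation}
Here $r$ is the smoothness of $p$ and $\Psi$ near $y$, $s>1$ is a fixed number, and $\beta$ is a growth exponent attached to $q$. The full statement is recalled in Section~3.

In the present work, we show that this assertion is false, and we replace it by one with a short proof. Theorem~\ref{th:upper} gives the rate $N^{-2r/(2r+2\beta+3)}$ under the assumptions used by BC, for a ratio estimator built from their empirical Laguerre coefficients. For $r^*=r$ this is slower than \eqref{claim}, and the estimator is not theirs. Theorem~\ref{th:lower} shows that the loss in the exponent is unavoidable, whatever the estimator. Theorem~\ref{th:exp} shows that the estimator of BC fails to attain \eqref{claim} even in one of their own examples, with analytic $p$ and $\Psi$. We are not aware of an earlier correction.

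The tools are classical. Our estimator belongs to the first tradition above, and is closest to that of Pensky~(1997). Deducing the decay of coefficients from a differential operator is a standard device for eigenfunction expansions. The lower bound combines Le Cam's two-point method (see Tsybakov~(2009), Chapter~2) with a randomization that produces a single bad distribution, as in Antos and Lugosi~(1998). Priors perturbed along orthogonal polynomials appear in the EB lower bounds of Polyanskiy and Wu~(2021).

\subsection{Layout of the paper}

Section~2 defines the two estimators and treats the standard mixing distributions. Section~3 bounds the bias and the variance, and states the convergence rate and the two counterexamples. The proofs are collected in the appendix.

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,\infty)$, and $\|\cdot\|_\infty$ for the supremum norm. For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_{sp}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, $\II$ is an indicator, and $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants. The positive constants $c$ and $C$ may change from line to line. They may depend on the model and on $y$, but never on $N$, $M$, $h$ or the indices $k$ and $n$.

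\section{Estimation Algorithm}

Fix $a\ge0$. The generalized Laguerre functions
\[
\varphi_k(x)=\Big[\frac{k!}{\Gamma(k+a+1)}\Big]^{1/2}e^{-x/2}x^{a/2}L_k^{(a)}(x),\qquad k=0,1,\dots,
\]
form an orthonormal basis of $L^2(0,\infty)$. With $\lambda_k=k+(a+1)/2$, they satisfy
\begin{gather}
\sup_k\|\varphi_k\|_\infty<\infty,\label{L1}\\
D\varphi_k=\lambda_k\varphi_k,\qquad\text{where } Df=-(xf')'+\Big(\frac x4+\frac{a^2}{4x}\Big)f,\label{L2}\\
\sup_{x\in I}\Big|\frac{d^m\varphi_k}{dx^m}(x)\Big|\le C_{I,m}\,\lambda_k^{m/2-1/4}\qquad\text{for compact } I\subset(0,\infty),\ m\ge0.\label{L3}
\end{gather}
For \eqref{L1} see Thangavelu~(1993), Lemma~1.5.3. Equation \eqref{L2} is Laguerre's differential equation (Szeg\H{o}~(1975), Section~5.1). The bound \eqref{L3} follows by Leibniz' rule from $(L_k^{(\alpha)})'=-L_{k-1}^{(\alpha+1)}$ and Fej\'er's estimate $L_k^{(\alpha)}=O(k^{\alpha/2-1/4})$, which is uniform on $I$ (Szeg\H{o}~(1975), Theorem~8.22.1).

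Following BC, suppose that we know functions $U_k$ such that, for all $\theta$ in the parameter interval,
\begin{equation}\label{uk}
\int_0^\infty U_k(x)q(x\mid\theta)\,dx=\theta\int_0^\infty\varphi_k(x)q(x\mid\theta)\,dx .
\end{equation}
Then $c_k=\int\varphi_k\Psi$ and $A_{lk}=\int\varphi_l\varphi_k\,p$ are estimated by
\[
\widehat c_k=N^{-1}\sum_{i=1}^NU_k(X_i),\qquad \widehat A_{lk}=N^{-1}\sum_{i=1}^N\varphi_l(X_i)\varphi_k(X_i).
\]
Let $\bC_M,\widehat\bC_M,\bA_M,\widehat\bA_M$ be the vectors and matrices with these entries, $0\le l,k<M$. The estimator of BC is
\begin{equation}\label{bc}
\widehat t_M(y)=\sum_{k<M}(\widehat\bT_M)_k\,\varphi_k(y),\qquad \widehat\bT_M=(\widehat\bA_M+\delta\bI_M)^{-1}\widehat\bC_M,\qquad \delta=MN^{-1/2}.
\end{equation}

\subsection{Estimation by weighted Laguerre coefficients}

We combine the same coefficients $\widehat c_k$ with nonrandom weights. Take an infinitely differentiable kernel $K$, supported in $[-1,1]$, of order $r$; that is, $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<r$. For $0<h\le 1\wedge(y/2)$, put
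\[
K_h(x)=h^{-1}K\big((x-y)/h\big),\qquad w_k=\langle K_h,\varphi_k\rangle,
\]
and define
\begin{equation}\label{parts}
\widehat\Psi=\sum_{k<h^{-3}}w_k\widehat c_k,\qquad \widehat p=N^{-1}\sum_{i=1}^NK_h(X_i).
\end{equation}
Our estimator is the truncated ratio
\begin{equation}\label{ours}
\widetilde t_h(y)=\big[(\widehat\Psi/\widehat p)\vee0\big]\wedge h^{-1/2},
\end{equation}
with $\widetilde t_h(y)=0$ when $\widehat p=0$.

\subsection{Examples}

For the six mixing distributions of BC, one can dispense with the series. There is an explicit function $W_h$ with $\int W_h(x)q(x\mid\theta)\,dx=\theta\int K_h(x)q(x\mid\theta)\,dx$ for all $\theta$, and one may use the classical numerator
\begin{equation}\label{closed}
\widehat\Psi=N^{-1}\sum_{i=1}^NW_h(X_i),\qquad \EE\widehat\Psi=\int K_h\Psi .
\end{equation}
In both examples $h$ is small, $p$ is bounded, and the identity for $W_h$ is an integration by parts.

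\begin{example}\label{ex1}
For the uniform density on $(0,\theta)$ and the Pareto density $\alpha\theta^\alpha x^{-\alpha-1}\II(x\ge\theta)$ take, respectively,
\[
W_h(x)=xK_h(x)+\int_0^xK_h(z)\,dz,\qquad W_h(x)=xK_h(x)-\int_x^\infty (x/z)^{\alpha+1}K_h(z)\,dz .
\]
Both integrals are at most $\int|K|$ in absolute value, so $\EE W_h^2(X_1)\le Ch^{-1}$.
\end{example}

\begin{example}\label{ex2}
The beta, exponential, Rayleigh and Weibull densities of BC have the form $q(x\mid\theta)=Z(\theta)v(x)e^{-\theta\tau(x)}$ on an open interval containing $y$, where $v$ and $\tau'$ are smooth and positive. Take
\[
W_h=v^{-1}\big(vK_h/\tau'\big)',\qquad\text{so that}\qquad \EE W_h^2(X_1)\le Ch^{-3}.
\]
Here $p/v$ is the Laplace transform of $Zg$ evaluated at $\tau(x)$. This transform is monotone and finite almost everywhere on the open range of $\tau$. Hence it is finite and analytic there, and $\Psi/v$ is minus its derivative at $\tau(x)$. Thus $p$ and $\Psi$ are infinitely differentiable near $y$ for every prior.
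\end{example}

\section{Minimax convergence rates}

As in BC, the point $y>0$ is fixed and an estimator $\widehat t$ is judged by its excess posterior risk
\[
R_N(\widehat t;y)=\EE\big[\widehat t(y)-t(y)\big]^2 .
\]
Let $r\ge1$ be an integer and let $\beta\ge0$.

\medskip\noindent{\bf Assumption A.1.} The density $p$ is bounded, $p(y)>0$, and $p$ and $\Psi$ have $r$ continuous derivatives on a neighborhood of $y$.

\medskip\noindent{\bf Assumption A.2.} The functions in \eqref{uk} satisfy $\|U_k\|^2\le C(k^\beta\vee1)$ for all $k$.

\medskip
BC do not list boundedness of $p$ in their theorem, but $\|p\|_\infty$ enters their Lemma~3 and their variance bounds. Their Theorem~1 states that A.1 and A.2 imply the bound \eqref{claim} for $R_N(\widehat t_M;y)$, provided that
\begin{equation}\label{side}
M\asymp N^{\frac1{(\beta\vee1)+2r^*+1}},\qquad M^2=o(N),\qquad M\max_{k<M}\int_0^\infty U_k^4=o(N^3).
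\end{equation}
They also require the neighborhood in A.1 to contain $[y-s/M,\,y+s/M]$, which is automatic for large $M$.

\subsection{Asymptotic evaluation of the bias term}

The following inequality controls both the truncation error and the variance of $\widehat\Psi$.

\begin{lemma}\label{lem:w}
For each $\nu\ge0$ there is a constant $C_\nu$ such that
\[
\sum_{k=0}^\infty\lambda_k^{\nu}\,|w_k|\le C_\nu\, h^{-2\nu-3/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:bias}
Under A.1 and A.2, the estimators \eqref{parts} satisfy, for small $h$,
\[
|\EE\widehat p-p(y)|\le Ch^r,\qquad |\EE\widehat\Psi-\Psi(y)|\le Ch^r .
\]
\end{lemma}

\subsection{Asymptotic evaluation of the variance term}

\begin{lemma}\label{lem:var}
Under A.1 and A.2, the estimators \eqref{parts} satisfy
\[
\Var(\widehat p)\le CN^{-1}h^{-1},\qquad \Var(\widehat\Psi)\le CN^{-1}h^{-2\beta-3}.
\]
\end{lemma}

In these two lemmas, the bounds for $\widehat p$ use only A.1. The next lemma passes to the ratio.

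\begin{lemma}\label{lem:ratio}
Under A.1, for small $h$ and any statistic $\widehat\Psi$ used in \eqref{ours},
\[
R_N(\widetilde t_h;y)\le C\Big(\EE\big[\widehat\Psi-\Psi(y)\big]^2+h^{2r}+N^{-1}h^{-2}\Big).
\]
\end{lemma}

\subsection{Convergence rate and minimax optimality}

Balancing $h^{2r}$ against $N^{-1}h^{-2\beta-3}$ gives the corrected form of the theorem of BC. No fourth moment condition is needed.

\begin{theorem}\label{th:upper}
Let A.1 and A.2 hold, and let $\widetilde t_h$ be given by \eqref{parts} and \eqref{ours} with $h=N^{-1/(2r+2\beta+3)}$. Then, as $N\to\infty$,
\[
R_N(\widetilde t_h;y)=O\Big(N^{-\frac{2r}{2r+2\beta+3}}\Big).
\]
\end{theorem}

The assertion \eqref{claim} concerns a fixed prior, so a lower bound in which the prior changes with $N$ would not refute it (see Brown, Low and Zhao~(1997) on this distinction). In the next theorem the prior does not depend on $N$.

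\begin{theorem}\label{th:lower}
Fix an integer $r\ge1$ and numbers $\beta\ge0$, $a\ge0$, $y>0$. There are a mixing density $q(x\mid\theta)$, $1<\theta<3$, and solutions $U_k$ of \eqref{uk}, supported in $[0,3y]$ with $\|U_k\|_\infty^2\le C(k^\beta\vee1)$, for which the following holds. For every sequence of estimators $\widehat t$ there is a prior density $g$ satisfying A.1 such that
\[
R_N(\widehat t;y)\ge c\,(\ln N)^{-4}\,N^{-\frac{2r}{2r+2\beta+3}}\qquad\text{for infinitely many } N.
\]
\end{theorem}

This model satisfies A.2. It also satisfies \eqref{side} for the prescribed $M$, because $M^2=O(N^{1/2})$ and $M\max_{k<M}\int U_k^4=O(M^{2\beta+1})=O(N^2)$. Comparing the exponent in \eqref{claim} with that of Theorems~\ref{th:upper} and~\ref{th:lower} therefore gives the following.

\begin{corollary}\label{cor:iff}
The hypotheses of BC guarantee the existence of an estimator with risk \eqref{claim} if and only if
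\[
r^*\le\frac{(\beta\vee1)+1}{2\beta+3}\;r .
\]
In particular, Theorem~1 of BC is false for every $r$ and $\beta$ when $s\ge r$. For $r=1$ this covers every admissible $s$.
\end{corollary}

The model of Theorem~\ref{th:lower} is built for the purpose. The estimator \eqref{bc}, however, already fails in Example~4 of BC.

\begin{theorem}\label{th:exp}
Let $q(x\mid\theta)=\theta e^{-\theta x}$ and $g(\theta)=e^{-\theta}$ for $\theta>0$, and take $a=2$ and $U_k=\varphi_k'$. Let $s\ge r\ge10$ and $M=\lfloor N^{1/(2r+2)}\rfloor$. Then A.1, A.2 and \eqref{side} hold with $\beta=1$ at every $y>0$, but \eqref{claim} fails at almost every $y>0$:
\[
\limsup_{N\to\infty}N^{\frac r{r+1}}R_N(\widehat t_M;y)=\infty .
\]
\end{theorem}

The rates that BC announce for their six families are nevertheless attainable.

\begin{corollary}\label{cor:ex}
In Examples~\ref{ex1} and~\ref{ex2}, under A.1, the estimator \eqref{ours} with numerator \eqref{closed} and suitable $K$ and $h$ has risk $O(N^{-r/(r+1)})$. Hence it satisfies \eqref{claim} for all $\beta\ge0$ and $s>1$.
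\end{corollary}

\begin{remark}
The bias bound of BC rests on their expansions (52) and (53), according to which $A_{lk}\to p(y)\II(l=k)$ as $M\to\infty$. But $A_{lk}$ depends on neither $M$ nor $y$. The analogous expansion in Benhaddou and Pensky~(2013) works because scaling functions concentrate near $y$ as the resolution grows, and Laguerre functions do not. The variance bound of BC also treats $\|\bA_M^{-1}\|_{sp}$ as bounded. It never is, since $A_{kk}\to0$ by \eqref{L1}, \eqref{L3} and dominated convergence.
\end{remark}

\begin{remark}
The exponent in Theorem~\ref{th:upper} is optimal over the class of all models satisfying A.1 and A.2. A particular family may allow more, as Corollary~\ref{cor:ex} shows. That corollary is included for comparison only; rates of this kind are known from Singh~(1979) and Benhaddou and Pensky~(2013). Like the estimator of BC, ours uses the value of $r$ and is not adaptive.
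\end{remark}

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:w}.} The coefficients of $D$ are smooth on $[y/2,3y/2]$. So for each integer $j\ge0$, the function $D^jK_h$ is supported in $[y-h,y+h]$ and bounded by $C_jh^{-2j-1}$. By \eqref{L2}, integration by parts and Parseval's identity,
\[
\sum_k\lambda_k^{2j}w_k^2=\|D^jK_h\|^2\le Ch^{-4j-1}.
\]
Use this with $0$ and with an integer $j>\nu+1/2$. The Cauchy--Schwarz inequality gives
\[
\Big(\sum_k\lambda_k^\nu|w_k|\Big)^2\le\sum_k\big[1+(h^2\lambda_k)^{2j}\big]w_k^2\;\sum_k\frac{\lambda_k^{2\nu}}{1+(h^2\lambda_k)^{2j}}\le Ch^{-1}\cdot h^{-4\nu-2},
\]
where the last sum is estimated by splitting it at $\lambda_k=h^{-2}$. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem:bias}.} Taylor's formula and the moment conditions on $K$ give
\begin{equation}\label{taylor}
\EE\widehat p=\int K_h\,p=p(y)+O(h^r),\qquad\int K_h\Psi=\Psi(y)+O(h^r).
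\end{equation}
By A.1 and A.2,
\begin{equation}\label{umom}
\EE U_k^2(X_1)\le\|p\|_\infty\|U_k\|^2\le C\lambda_k^\beta .
\end{equation}
By \eqref{L1} and Lemma~\ref{lem:w}, the expansion $K_h=\sum_kw_k\varphi_k$ converges uniformly. Multiply \eqref{uk} by $w_k$, sum over $k$, and integrate against $g$. Since $\int|K_h|\Psi$ and $\sum_k|w_k|\,\EE|U_k(X_1)|$ are finite, Fubini's theorem yields $\int K_h\Psi=\sum_kw_k\EE U_k(X_1)$. Hence, for any $\nu\ge0$,
\[
\Big|\EE\widehat\Psi-\int K_h\Psi\Big|\le C\sum_{k\ge h^{-3}}\lambda_k^{\beta/2}|w_k|\le Ch^{3\nu}\sum_k\lambda_k^{\nu+\beta/2}|w_k|\le Ch^{\nu-\beta-3/2}.
\]
Take $\nu=r+\beta+3/2$. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem:var}.} We have $N\Var(\widehat p)\le\|p\|_\infty\|K_h\|^2\le C/h$. By Minkowski's inequality, \eqref{umom} and Lemma~\ref{lem:w},
\[
N\Var(\widehat\Psi)\le C\Big(\sum_k\lambda_k^{\beta/2}|w_k|\Big)^2\le Ch^{-2\beta-3}.\qquad\Box
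\]

\medskip\noindent{\bf Proof of Lemma \ref{lem:ratio}.} Let $h$ be so small that $t(y)\le h^{-1/2}$ and $\EE\widehat p\ge3p(y)/4$. Truncation in \eqref{ours} then cannot increase the error, so on the event $\widehat p\ge p(y)/2$,
\[
|\widetilde t_h(y)-t(y)|\le\frac2{p(y)}\Big(|\widehat\Psi-\Psi(y)|+t(y)\,|\widehat p-p(y)|\Big).
\]
Here $\EE[\widehat p-p(y)]^2\le C(h^{2r}+N^{-1}h^{-1})$. The complementary event has probability at most $C/(Nh)$ by Chebyshev's inequality, and on it the squared error is at most $1/h$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:upper}.} Lemmas~\ref{lem:bias}--\ref{lem:ratio} give $R_N(\widetilde t_h;y)\le C(h^{2r}+N^{-1}h^{-2\beta-3})$, and the choice of $h$ makes the two terms equal. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:lower}.} We construct a model in which a change of prior puts a narrow bump in $\Psi$ at $y$, while changing $p$ only by a much smaller oscillation away from $y$. Put $\kappa=r+\beta+3/2$ and $\mathcal N=\{3,6,9,\dots\}$.

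\smallskip\noindent{\bf The mixing density.} Write $\theta=2+\cos u$ with $0<u<\pi$, and let $T_n(\theta)=\cos nu$. Then
\begin{equation}\label{cheb}
\theta\,T_n=2T_n+\tfrac12\big(T_{n+1}+T_{|n-1|}\big),\qquad n\ge0 .
\end{equation}
Fix an integer $m>\beta+1/2$. Choose a smooth function $b$, compactly supported in $(-y,y)$, with $b(0)=1$ and $\int x^jb(x)\,dx=0$ for $0\le j<m$. For instance, take the $m$-th derivative of $x^m\chi(x)/m!$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. For $n\ge1$ set
\[
b_n(x)=2^{-nr}\,b\big(2^n(x-y)\big)\,\II(n\in\mathcal N),\qquad \rho_n(x)=\sin(2^n\pi x/y)\,\II(2y<x<3y).
\]
All these functions have integral zero. The $b_n$ are supported in $[y/2,3y/2]$, and the $\rho_n$ are orthogonal with $\|\rho_n\|^2=y/2$. Define
\[
q(x\mid\theta)=\sum_{n\ge0}f_n(x)T_n(\theta),\qquad f_0=\frac{\II(0<x<3y)}{3y},\qquad f_n=\varepsilon\big(2^{-n\kappa}\rho_n+b_n\big)\quad(n\ge1),
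\]
with $\varepsilon>0$ so small that $\sum_{n\ge1}\|f_n\|_\infty\le1/(6y)$. Then $q(\cdot\mid\theta)$ is a probability density on $(0,3y)$, with values between $1/(6y)$ and $1/(2y)$. The same is true of every marginal density $p$.

\smallskip\noindent{\bf The functions $U_k$.} Let $V_0=\II(0<x<3y)$ and $V_n=2^{n\kappa+1}\rho_n/(\varepsilon y)$ for $n\ge1$. By orthogonality, $\int V_n(x)q(x\mid\theta)\,dx=T_n(\theta)$. In view of \eqref{cheb}, the function
\[
U_k=\sum_{n\ge0}\langle\varphi_k,f_n\rangle\Big[2V_n+\tfrac12\big(V_{n+1}+V_{|n-1|}\big)\Big]
\]
solves \eqref{uk} as soon as the series converges uniformly. The bracket is bounded by $C2^{n\kappa}$. So uniform convergence and the required bound on $\|U_k\|_\infty$ both follow from
\begin{equation}\label{key}
\sum_{n\ge0}2^{n\kappa}|\langle\varphi_k,f_n\rangle|\le C\lambda_k^{\beta/2},
\end{equation}
which we now prove. The term $n=0$ is bounded by \eqref{L1}. Applying \eqref{L3} directly, and also after one integration by parts, gives
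\[
|\langle\varphi_k,\rho_n\rangle|\le C\big(\lambda_k^{-1/4}\wedge2^{-n}\lambda_k^{1/4}\big)\le C2^{-n/2}.
\]
Thus the $\rho_n$ contribute a bounded amount to \eqref{key}. Next put $z_n=2^{-n}\lambda_k^{1/2}$. Apply \eqref{L3} directly, and also after subtracting from $\varphi_k$ its Taylor polynomial of degree $m-1$ at $y$, whose integral against $b_n$ vanishes. This gives $|\langle\varphi_k,b_n\rangle|\le C2^{-n(r+1)}\lambda_k^{-1/4}(1\wedge z_n^m)$. Therefore
\[
\sum_{n\ge1}2^{n\kappa}|\langle\varphi_k,b_n\rangle|\le C\lambda_k^{\beta/2}\sum_{n\ge1}z_n^{-\beta-1/2}\,(1\wedge z_n^m)\le C\lambda_k^{\beta/2},
\]
because the terms with $z_n\ge1$ and those with $z_n<1$ form two geometric progressions with all terms at most $1$. This proves \eqref{key}.

\smallskip\noindent{\bf The priors.} Let $g_0$ be the density of $\theta$ when $u$ is uniform on $(0,\pi)$. For $\omega\in\{0,1\}^{\mathcal N}$ put
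\[
g_\omega=g_0\Big(1+\sum_{n\in\mathcal N}\omega_nn^{-2}T_{n+1}\Big).
\]
This is a probability density, since $\sum_{n\in\mathcal N}n^{-2}<1$. By orthogonality of the cosines, $\int T_jg_\omega$ equals $1$ for $j=0$, equals $\omega_n/(2n^2)$ for $j=n+1$ with $n\in\mathcal N$, and vanishes otherwise. Together with \eqref{cheb}, this gives
\begin{align*}
p_\omega&=f_0+\frac\varepsilon2\sum_{n\in\mathcal N}\omega_nn^{-2}\,2^{-(n+1)\kappa}\rho_{n+1}&&\text{on }(0,3y),\\
\Psi_\omega&=2f_0+\frac\varepsilon4\sum_{n\in\mathcal N}\omega_nn^{-2}\,b_n&&\text{on }(0,2y).
\end{align*}
On $(0,2y)$ we have $p_\omega=1/(3y)$. The derivatives of $b_n$ up to order $r$ are bounded uniformly in $n$, so $\Psi_\omega$ has $r$ continuous derivatives there. Hence A.1 holds for every $\omega$.

\smallskip\noindent{\bf Choice of one prior.} Let $\omega$ and $\omega'$ differ only in coordinate $n$. Their Bayes rules at $y$ differ by $\Delta_n=(3y\varepsilon/4)\,n^{-2}2^{-nr}$, while
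\[
\int_0^{3y}\frac{(p_\omega-p_{\omega'})^2}{p_\omega}\le Cn^{-4}2^{-2n\kappa}.
\]
Let $P$ and $P'$ be the corresponding joint densities of $N_n=\lceil2^{2n\kappa}\rceil$ observations. Then
\[
\Big(\int|P-P'|\Big)^2\le\int\frac{(P-P')^2}{P}\le\big(1+Cn^{-4}2^{-2n\kappa}\big)^{N_n}-1\longrightarrow0 .
\]
So $\int P\wedge P'\ge1/2$ for large $n$, uniformly in $\omega$. For any sample, the two squared errors of $\widehat t(y)$ add up to at least $\Delta_n^2/2$. Hence the two risks add up to at least $\Delta_n^2/4$, and one of them is at least $\Delta_n^2/8$.

Now draw the coordinates of $\omega$ by independent fair coin tosses. Let $E_n$ be the event that $R_{N_n}(\widehat t;y)\ge\Delta_n^2/8$ under $g_\omega$. Flipping one coordinate preserves the law of $\omega$, so $\Pr(E_n)\ge1/2$ for large $n\in\mathcal N$. Consequently $\Pr(\limsup E_n)\ge1/2$, and some $\omega$ lies in infinitely many $E_n$. Since $\Delta_n^2\asymp(\ln N_n)^{-4}N_n^{-r/\kappa}$, the prior $g_\omega$ has the required property. $\Box$

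\medskip\noindent{\bf Proof of Theorem \ref{th:exp}.} Here
\[
p(x)=(1+x)^{-2},\qquad\Psi(x)=2(1+x)^{-3},\qquad t(x)=2(1+x)^{-1}.
\]
Every $\varphi_k$ vanishes at $0$, whereas $t(0)=2$. We show that this rules out fast convergence at almost every other point.

\smallskip\noindent{\bf The hypotheses.} A.1 is clear, and \eqref{uk} is an integration by parts. The generating function $\sum_kL_k^{(\alpha)}(x)z^k=(1-z)^{-\alpha-1}e^{-xz/(1-z)}$ gives $(xL_k^{(2)})'=\sum_{i\le k}(i+1)L_i^{(0)}$. Therefore
\[
U_k=-\tfrac12\varphi_k+\big[(k+1)(k+2)\big]^{-1/2}\sum_{i\le k}(i+1)\,e^{-x/2}L_i^{(0)} .
\]
The functions $e^{-x/2}L_i^{(0)}$ are orthonormal and uniformly bounded. So $\|U_k\|^2\le C(k+1)$, $\|U_k\|_\infty\le C(k+1)$ and $\int U_k^4\le C(k+1)^3$. This gives A.2 and \eqref{side} with $\beta=1$.

\smallskip\noindent{\bf Comparison of norms.} Let $S_M$ be the span of $\varphi_0,\dots,\varphi_{M-1}$, and write $\|f\|_*^2=\int f^2p$. The Laguerre recurrence expresses $x\varphi_k$ through $\varphi_{k-1},\varphi_k,\varphi_{k+1}$ with coefficients $O(k+1)$, so $\|(1+x)f\|\le CM\|f\|$ for $f\in S_M$. By the Cauchy--Schwarz inequality, $\|f\|^2\le\|(1+x)f\|\,\|f\|_*$. Using also \eqref{L1}, we get
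\begin{equation}\label{norms}
\|f\|\le CM\|f\|_*,\qquad\|f\|_\infty\le CM^{1/2}\|f\|,\qquad f\in S_M .
\end{equation}
In particular, the eigenvalues of $\bA_M$ are at least $cM^{-2}$. Let $t_M$ be the orthogonal projection of $t$ on $S_M$ for the norm $\|\cdot\|_*$. Its Laguerre coefficients form the vector $\bT_M=\bA_M^{-1}\bC_M$, and $\|\bT_M\|=\|t_M\|\le CM$.

\smallskip\noindent{\bf From the risk to the bias.} Suppose that $R_N(\widehat t_M;y)=O(N^{-r/(r+1)})$ at some $y>0$. Take $N=M^{2r+2}$, so that $\delta=M^{-r}$. Summing the variances of the entries gives
\[
\EE\Big(\|\widehat\bA_M-\bA_M\|_F^2+\|\widehat\bC_M-\bC_M\|^2+\big[\widehat t_M(y)-t(y)\big]^2\Big)\le CM^{-2r}.
\]
Hence there is a sample for which all three terms are at most $CM^{-2r}$. For that sample and large $M$, we have $\|(\widehat\bA_M+\delta\bI_M)^{-1}\|_{sp}\le CM^2$, and so
\[
\widehat\bT_M-\bT_M=(\widehat\bA_M+\delta\bI_M)^{-1}\big[\widehat\bC_M-\bC_M-(\widehat\bA_M-\bA_M+\delta\bI_M)\bT_M\big]
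\]
has norm at most $CM^{3-r}$. By \eqref{norms}, $|\widehat t_M(y)-t_M(y)|\le CM^{7/2-r}$. We obtain the nonrandom bound
\begin{equation}\label{fast}
|t_M(y)-t(y)|\le CM^{7/2-r}\qquad\text{for all large } M.
\end{equation}

\smallskip\noindent{\bf Failure of \eqref{fast} almost everywhere.} Orthonormalize $\varphi_0,\varphi_1,\dots$ for $\|\cdot\|_*$ to obtain $e_0,e_1,\dots$. Each $e_k$ is $xe^{-x/2}$ times a polynomial of degree $k$. As for any orthonormal polynomials, there is a recurrence
\[
xe_k=\xi_{k+1}e_{k+1}+\eta_ke_k+\xi_ke_{k-1},\qquad e_{-1}=0 .
\]
By \eqref{norms}, $|\xi_M|\le\|xe_{M-1}\|_*\le\|e_{M-1}\|\le CM$. Let $\mathbf J_M$ be the symmetric tridiagonal matrix with diagonal $\eta_0,\dots,\eta_{M-1}$ and off-diagonal $\xi_1,\dots,\xi_{M-1}$. The recurrence says that
\[
(y\bI_M-\mathbf J_M)\big(e_0(y),\dots,e_{M-1}(y)\big)^T=\big(0,\dots,0,\xi_Me_M(y)\big)^T .
\]
Thus $|\xi_Me_M(y)|$ is at least $|e_0(y)|$ times the distance from $y$ to the spectrum of $\mathbf J_M$. The points within $M^{-5/2}$ of that spectrum form a set of measure at most $2M^{-3/2}$. By the Borel--Cantelli lemma, almost every $y>0$ satisfies
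\begin{equation}\label{elow}
|e_M(y)|\ge cM^{-7/2}\qquad\text{for all large } M.
\end{equation}

Assume that \eqref{fast} and \eqref{elow} hold at the same $y$, and write $t_{M+1}-t_M=d_Me_M$. Evaluation at $y$ gives $|d_M|\le CM^{7-r}$. By \eqref{norms} and $r\ge10$,
\[
\|t_{M+1}-t_M\|_\infty\le CM^{17/2-r}\le CM^{-3/2}.
\]
So $t_M$ converges uniformly on $[0,\infty)$ to a continuous function that vanishes at $0$. On the other hand, $t\in L^2(0,\infty)$ and $p\le1$, so $\|t-t_M\|_*\le\inf_{f\in S_M}\|t-f\|\to0$. The uniform limit is therefore $t$, which contradicts $t(0)=2$. $\Box$

\medskip\noindent{\bf Proof of Corollary \ref{cor:ex}.} Apply Lemma~\ref{lem:ratio} with \eqref{closed} and \eqref{taylor}. In Example~\ref{ex1} the risk is $O(h^{2r}+N^{-1}h^{-2})$; take $h=N^{-1/(2r+2)}$. In Example~\ref{ex2}, A.1 holds with $2r$ in place of $r$. A kernel of order $2r$ then gives the risk $O(h^{4r}+N^{-1}h^{-3})$; take $h=N^{-1/(4r+4)}$. Finally, the exponent $2r^*/((\beta\vee1)+2r^*+1)$ never exceeds $r/(r+1)$. $\Box$

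\end{document}
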